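\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{definition*}{Definition}

\newcommand{\disc}{\operatorname{disc}}
\newcommand{\dev}{\operatorname{dev}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Stable Spraying: Trading Table Rewrites for Deviation Across Multiple Network Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how evenly packets can be sprayed across $n$ paths when the spray table must also remain stable as the path profile changes. A table has $m=2^\ell$ entries. Its \emph{deviation} is the largest error in a path's packet count over any window in which the profile is fixed. The \emph{churn} of a scheme is the number of entries rewritten per unit of allocation moved. We prove that churn $L$ forces deviation $\Omega(\log m/\log 2L)$, even for two paths and for schemes with memory. Memoryless schemes match this bound, up to an absolute constant factor, for two paths when $1\le L\le m$, and for any number of paths when $c\log^5 n\le L\le m$, where $c$ is a constant. The two-path scheme is deterministic. The general scheme is seeded: its deviation bound holds for every seed, and its churn bound holds in expectation for profiles chosen independently of the seed. In particular, the $O(\log m)$ deviation of Whack-a-Mole cannot be improved at constant churn, but it can be kept while the churn drops from $n-1$ to an expected $O(\log^4 n)$. Constant deviation requires churn $m^{\Omega(1)}$.
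\end{abstract}

\section{Introduction}

A multipath transport for an AI/ML cluster must keep each path close to its assigned share of the traffic, over short bursts as well as long ones. It must also change those shares whenever a path degrades or recovers. The Whack-a-Mole algorithm of Luby and Byers~\cite{LB} was designed for both tasks. It divides $m$ balls among $n$ paths and lets a bit-reversal counter pick one ball per packet. The choice is memoryless, since it depends only on the counter and the current profile. For a fixed profile, Luby and Byers prove that the deviation is $O(\log m)$. Their analysis does not cover updates and gives no lower bound.

If updates are ignored, the logarithm is unnecessary: Tijdeman's chairman assignment~\cite{Tij} has deviation below $2$. The answer changes once we count the churn, which is the number of entries of the periodic spray pattern that change per ball moved. This paper shows that the least deviation achievable with churn $L$ is
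\[
\Theta\!\left(\frac{\log m}{\log 2L}\right).
\]
The lower bound holds for all $n\ge2$ and $L\ge1$. The upper bound holds for $L\le m$, deterministically when $n=2$, and with churn measured in expectation when $L\ge c\log^5 n$. In these ranges, neither memorylessness nor the number of paths costs more than a constant factor in deviation.

With two paths and $L=1$, the problem is that of placing points in an interval one at a time. The answer $\Theta(\log m)$ is then due to van der Corput~\cite{vdC} and Schmidt~\cite{Sch}. Our two-path result extends their theorems to point sets that may undergo $L$ insertions and deletions per step. Recourse has been studied for other discrepancy problems, including vector balancing~\cite{GGKKS} and the repair of a random sample~\cite{SV}.

Stable assignments have also been studied without a condition on windows. Consistent hashing~\cite{Kar} and the load balancing schemes of~\cite{MTZ,BKSS} control total loads. Drawing each entry independently by correlated sampling~\cite{KT} gives expected churn at most $2$, but the packet counts can be off by order $\sqrt m$. Berger, Kuszmaul, Polak, Tidor and Wein~\cite{BKPTW} give memoryless assignments with exact totals and churn $O(\log m)$ in expectation, or $O(\log m\log(mn))$ in the worst case, with no deviation bound. We know of no earlier memoryless scheme in which both deviation and churn are polylogarithmic.

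Sections~\ref{sec:motivation} and~\ref{sec:tables} motivate and state the problem. Sections~\ref{sec:two} and~\ref{sec:many} describe the schemes, and Sections~\ref{sec:dev}--\ref{sec:lower} contain the proofs.

\section{Motivation}
\label{sec:motivation}

When a spray pattern is stored in a NIC or a switch, churn counts the table writes needed to respond to congestion. When the same pattern stripes consecutive blocks across storage servers, churn measures the data that must migrate, and deviation measures the imbalance of a sequential read. Memorylessness is useful in both settings. Parties that share the profile and a seed agree on the pattern, whatever updates they have missed.

Churn also bounds the error in a window that contains updates. Suppose every table in use has deviation at most $D$, and let $t$ be the counter modulo $m$. Consider the number of entries before position $t$ that name a given path, minus that path's share of $t$ entries. This quantity lies in $[-D,D]$. Sending a packet changes it by exactly the error incurred on that packet, and rewriting an entry changes it by at most $1$. A window containing $w$ rewrites therefore has error at most $2D+w$ against the changing profile.

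Whack-a-Mole gives each path a run of consecutive balls. Moving one ball from the first path to the last shifts every boundary between runs, which can rewrite $n-1$ entries. There are thus two questions: how much deviation can be removed by spending additional rewrites, and whether the rewrites must grow linearly with the number of paths.

\section{Discrete path profiles and spray tables}
\label{sec:tables}

Throughout, $m=2^\ell\ge2$, $n\ge2$, logarithms are binary, and $\|\cdot\|$ is the $\ell_1$ norm. A \emph{path profile} is a vector $b=(b(0),\ldots,b(n-1))$ of nonnegative integers with sum $m$. We say that path $i$ has $b(i)$ balls. A \emph{spray table} for $b$ assigns the \emph{slots} $0,\ldots,m-1$ to paths so that path $i$ receives exactly $b(i)$ slots. Packet $j$ uses the path in slot $j\bmod m$.

\begin{definition*}
For a set $S$ of slots and an interval $I$ of slots, let
\[
\disc(S,I)=|S\cap I|-\frac{|S|\,|I|}{m},
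\qquad
\dev(S)=\max_I|\disc(S,I)|.
\]
We call $|S||I|/m$ the \emph{share} of $S$ in $I$. The \emph{deviation} of a table is the largest value of $\dev(S)$ among the sets $S$ assigned to its paths.
\end{definition*}

Full periods contribute no error, and a window that wraps around is the complement of an interval. The deviation is therefore the largest error over any window of packets, and it agrees with the deviation of~\cite{LB}.

\begin{definition*}
A \emph{memoryless scheme} specifies a table $T_b$ for each profile $b$, possibly using a random seed. It has \emph{deviation} $D$ if every table, for every seed, has deviation at most $D$. It has \emph{churn} $L$ if, for every two profiles $b$ and $b'$,
\[
\E\,\bigl|\{t:T_b(t)\ne T_{b'}(t)\}\bigr|\le L\cdot\tfrac12\|b-b'\|.
\]
\end{definition*}

Here $\frac12\|b-b'\|$ is the number of balls moved, so necessarily $L\ge1$.

\begin{theorem}
\label{thm:main}
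There is an absolute constant $c$ for which the following hold.
\begin{description}
\item[(a)] Every memoryless scheme with churn $L$ has deviation at least
\[
\frac{\log m}{64\log(8L)}.
\]
The same is true of schemes that have memory and know the updates in advance, even if $L$ bounds only the expected amortized number of rewrites per ball moved.
\item[(b)] For $n=2$ and $1\le L\le m$, there is a deterministic memoryless scheme with churn $L$ and deviation $O(\log m/\log 2L)$.
\item[(c)] For any $n$ and $c\log^5 n\le L\le m$, there is a seeded memoryless scheme with churn $L$ and deviation $O(\log m/\log 2L)$.
\end{description}
All implied constants are absolute.
\end{theorem}

Some threshold on $L$ is needed in (c). Li, Liang, Yu and Zhou~\cite[Theorem~1.5]{LLYZ} show that any memoryless rule placing up to $m-1$ keys from a universe of size $3m$ into $m$ slots has expected cost $\Omega(\log m)$ in keys moved per update. Give each key a path with zero balls or one, and let one more path hold the remaining balls. It follows that for $n=3m+1$ every memoryless scheme has churn $\Omega(\log n)$, whatever its deviation.

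We do not determine the trade-off for many paths below the threshold in (c). Our cost measure counts only rewrites, and we have not optimized the seed length or computation time of the many-path scheme.

\section{Packet spraying across two paths}
\label{sec:two}

Fix a power of two $B=2^\beta$ with $2\le B\le m$, and put
\[
h=\lceil\log_B m\rceil,\qquad Q=B+1.
\]
A deterministic two-path scheme is a family of sets $S_0,\ldots,S_m$ with $|S_s|=s$. Path $0$ receives $S_{b(0)}$ and path $1$ receives the complement.

We organize the slots into a tree of height $h$ and keep the error at each level bounded. As $s$ grows, each node must rearrange balls among its children. If every level paid separately for this, the churn would grow with $h$. Instead, we add a ball by making $Q$ alternating insertions and deletions, and each of these operations serves all levels at once.

\subsection*{Routing words}

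For $2\le A\le B$ we build a word $W_A$ over the letters $0,\ldots,A-1$. The word acts on a set of letters, initially empty. Each occurrence of a letter inserts it if it is absent and deletes it if it is present.

\begin{itemize}
\item For $0\le s\le A$, let $P_s=\{a:\lfloor(a+1)s/A\rfloor>\lfloor as/A\rfloor\}$.
\item For $0\le s<A$, let \emph{round} $s$ list the letters of the symmetric difference $P_s\sd P_{s+1}$ in increasing order.
\item Choose integers $z(a,s)\ge0$ so that, after $2z(a,s)$ copies of $a$ are added to round $s$, every round has length $Q$ and every letter occurs $Q$ times in total.
\item Place these $2z(a,s)$ copies consecutively:
\begin{itemize}
\item at the start of the round, if $a\notin P_s$;
\item at the end of the round, if $a\in P_s\cap P_{s+1}$;
\item just after the original occurrence of $a$, if $a\in P_s\setminus P_{s+1}$.
\end{itemize}
\item Concatenate the rounds to obtain $W_A$.
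\end{itemize}

\noindent{\bf Example}: For $A=8$ we have $P_2=\{3,7\}$ and $P_3=\{2,5,7\}$. Before padding, round $2$ inserts $2$, deletes $3$, and inserts $5$.

\subsection*{The token tree}

The root of the tree is the interval of all slots, and its leaves are single slots. The root is divided into $m/B^{h-1}$ equal consecutive children, and every other internal node into $B$ such children.

\begin{itemize}
\item Feed $Qs$ tokens into the root, one at a time.
\item A node with $A$ children forwards its successive tokens to the children named by $W_A$, repeated periodically.
\item Let $S_s$ be the set of leaves that receive an odd number of tokens.
\end{itemize}

With permutations in place of the words $W_A$, such a tree generates the generalized van der Corput sequences of Faure~\cite{Fau}. Tokens of both signs appear in the elimination trees of Shavit and Touitou~\cite{ST}. The property needed here is that every child sees the same pattern of signs as its parent.

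\begin{theorem}
\label{thm:two}
The sets $S_s$ form a deterministic memoryless scheme for two paths with deviation $10h$ and churn $B+1$.
\end{theorem}

The proof is in Section~\ref{sec:dev}. The table need not be stored. Given the letter counts of the prefixes of the routing words, a node's token count determines that of each child in constant time. A packet's path can therefore be found with $O(h)$ arithmetic operations.

\section{Packet spraying across many paths}
\label{sec:many}

The sets $S_s$ need not be nested, so we cannot assign paths to differences between them. We use them only to decide how many slots a path receives in certain intervals. The basic operation, called a \emph{split}, divides a set of slots among bins.

An interval is \emph{dyadic} if it has the form $[a2^k,(a+1)2^k)$ for integers $a,k\ge0$. A set $R$ is \emph{$C$-regular} if $|\disc(R,I)|\le C$ for every dyadic interval $I$ of slots. Lemma~\ref{lem:sets} shows that every $S_s$ is $8$-regular.

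A split has parameters $N\ge2$ and $C\ge8$. Its input is a $C$-regular set $R$ and $N$ bins, where bin $i$ has $x(i)\ge0$ balls and $\sum_i x(i)=|R|$. Its output is a partition of $R$ into sets $R_i$ of size $x(i)$. Let $K$ be the power of two with $6C\le K<12C$.

\subsection*{Classes and blocks}

The seed of a split contains a uniform number $u\in[0,1)$. A bin with $x\ge1$ balls has \emph{class} $\kappa=\lfloor u+\log x\rfloor$, so that
\begin{equation}
\label{eq:class}
0\le\kappa\le\ell
\qquad\text{and}\qquad
2^{\kappa-1}<x<2^{\kappa+1}.
\end{equation}
An empty bin has no class. The \emph{blocks} of a bin of class $\kappa$ are the dyadic intervals of length $\min\{m,Km/2^\kappa\}$. We rank the nonempty bins by decreasing class, breaking ties by index.

\subsection*{The bin tree}

We arrange the bins in a priority search tree, in the manner of McCreight~\cite{McC}. Take a complete binary tree of height $\lceil\log N\rceil$ and associate bin $i$ with leaf $i$. Each node $v$ receives a set $U(v)$ of bins.

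\begin{itemize}
\item The root receives all nonempty bins.
\item If $U(v)$ is nonempty, its first-ranked bin \emph{occupies} $v$.
\item Each other bin of $U(v)$ is passed to the child whose subtree contains its leaf.
\end{itemize}

Let $M(v)=\sum_{i\in U(v)}x(i)$. Put $X_v=R$ at the root and $X_v=S_{M(v)}$ elsewhere. If bin $i$ occupies $v$, its \emph{quota} in an interval $I$ is
\begin{equation}
\label{eq:quota}
q_i(I)=|X_v\cap I|-\sum_{w\text{ a child of }v}|X_w\cap I|.
\end{equation}
A quota involves at most three sets, which keeps the deviation small. A bin contributes to only $O(\log N)$ of the values $M(v)$, which keeps the churn small.

\subsection*{Placing the balls}

For every block $I$ of a bin $i$ of class $\kappa$, create balls named $(\kappa,i,I,a)$ for $1\le a\le q_i(I)$. The seed contains an independent uniformly random ordering of the slots for every possible name. A split is either \emph{closed} or \emph{open}, and proceeds as follows.

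\begin{itemize}
\item Initially the slots of $R$ are free.
\item Go through the bins in rank order. In an open split, skip the bin at the root.
\item Go through the balls of the current bin in increasing order of $(I,a)$. Each ball takes the free slot of $I$ that comes first in its ordering.
\item In an open split, give all remaining free slots to the root bin.
\end{itemize}

This placement rule is the random-permutation algorithm described in~\cite[Section~2.1]{BKPTW}, restricted to blocks. In a closed split, a small change can displace balls in every class. In an open split, the slots held back for the root bin absorb such changes, but that bin pays with an error proportional to $N$. We therefore use an open split when there are few bins and a closed split when there are few classes.

\subsection*{The complete scheme}

If $n\le h+1$, apply one open split, with $C=8$, to the set of all slots and the $n$ paths. Otherwise proceed as follows, with independent seeds for the first step and for each split.

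\begin{itemize}
\item Compute classes for the profile $b$. Put each path of class $\kappa$ in \emph{band} $\lfloor\kappa/\beta\rfloor\in\{0,\ldots,h\}$.
\item Divide all slots among the bands by an open split with $N=h+1$ and $C=8$. A band has as many balls as its paths have together.
\item Divide the slots of each band among the paths by a closed split with $N=n$ and $C=256(h+1)$. Paths outside the band are treated as empty bins.
\end{itemize}

\begin{theorem}
\label{thm:many}
For every $n\ge2$ and every power of two $B$ with $2\le B\le m$, this seeded memoryless scheme has deviation $O(\log_B m)$ and churn $O(B\log B\log^4 n)$.
\end{theorem}

The proof is completed in Section~\ref{sec:churn}.

\subsection*{Example bounds on deviation and churn}

In the last three rows below, churn is in expectation and $0<\varepsilon\le1$ is fixed. The entry $m^{\Omega(1)}$ follows from Theorem~\ref{thm:main}(a).

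\begin{center}
\begin{tabular}{lll}
Scheme & Deviation & Churn\\ \hline
Whack-a-Mole~\cite{LB} & $O(\log m)$ & $n-1$\\
Chairman assignment~\cite{Tij} & below $2$ & $m^{\Omega(1)}$\\
Theorem~\ref{thm:many}, $B=2$ & $O(\log m)$ & $O(\log^4 n)$\\
Theorem~\ref{thm:many}, $B\approx\log m$ & $O(\log m/\log\log m)$ & $O(\log m\log\log m\log^4 n)$\\
Theorem~\ref{thm:many}, $B\approx m^\varepsilon$ & $O(1/\varepsilon)$ & $O(m^\varepsilon\log m\log^4 n)$
\end{tabular}
\end{center}

\section{Spray deviation bounds}
\label{sec:dev}

For $k\ge1$ let $\sigma(k)=(-1)^{(k-1)\bmod Q}$. Since $Q$ is odd, each period of this sequence is $+,-,+,\ldots,+$ and has sum $1$.

\begin{lemma}
\label{lem:word}
The word $W_A$ exists. Its $p$-th operation is an insertion exactly when $\sigma(p)=1$. After any prefix of the word, the current set $P$ satisfies
\[
\Bigl||P\cap[0,r)|-\frac{r|P|}{A}\Bigr|\le3
\qquad(0\le r\le A).
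\]
\end{lemma}

\begin{proof}
We have $|P_s\cap[0,r)|=\lfloor rs/A\rfloor$. The difference $\lfloor r(s+1)/A\rfloor-\lfloor rs/A\rfloor$ always lies in $\{0,1\}$. It equals $0$ at $r=0$ and $1$ at $r=A$. Hence the operations of an unpadded round alternate, beginning and ending with an insertion.

In particular, each unpadded round has odd length at most $A$. Each letter also occurs an odd number of times, at most $A$, because $P_0$ is empty and $P_A$ contains all letters. The required row and column sums of $z$ are therefore nonnegative integers with the same total, so $z$ exists.

Padding at the start of a round, or just after a deletion, consists of pairs (insertion, deletion). Padding at the end consists of pairs (deletion, insertion). Each padded round thus has the signs $+,-,\ldots,+$, as claimed.

During the unpadded round $s$, the set $P$ agrees with $P_{s+1}$ on an initial segment and with $P_s$ on the rest. So $|P\cap[0,r)|-\lfloor rs/A\rfloor\in\{0,1\}$. With padding, this difference lies in $[-1,2]$. By alternation $|P|\in\{s,s+1\}$, so $r|P|/A-\lfloor rs/A\rfloor\in[0,2]$. Subtracting gives the bound.
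\end{proof}

\begin{lemma}
\label{lem:sets}
For all $s,s'\in\{0,\ldots,m\}$, the set $S_s$ is $8$-regular, and
\[
|S_s|=s,\qquad \dev(S_s)\le10h,\qquad |S_s\sd S_{s'}|\le Q|s-s'|.
\]
\end{lemma}

\begin{proof}
The $Q$ occurrences of a letter in $W_A$ alternately insert and delete it. By Lemma~\ref{lem:word}, if the $k$-th occurrence of a letter is at position $p$, then $\sigma(p)=\sigma(k)$. This remains true when the word is repeated periodically.

Give the $k$-th token entering the root the sign $\sigma(k)$. By induction, the $k$-th token reaching any node has sign $\sigma(k)$. Also by induction, a node $v$ receives exactly $Q|v|$ of the first $Qm$ tokens. A leaf therefore receives at most $Q$ tokens, with alternating signs, and their sum indicates whether the leaf is in $S_s$. Thus $|S_s\cap v|$ is the sum of the signs that have reached $v$. At the root this gives $|S_s|=s$. Each token changes one leaf, which gives the bound on $|S_s\sd S_{s'}|$.

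Suppose a node $v$ with $A$ children has read $W_A$ completely $j$ times, followed by a prefix with current set $P$. Child $a$ then contains $j+1$ elements of $S_s$ if $a\in P$, and $j$ otherwise. Every child $w$ therefore satisfies
\[
|\disc(S_s,w)|\le\frac{|\disc(S_s,v)|}{A}+1.
\]
Starting from the root, we get $|\disc(S_s,v)|\le2$ at every node. By Lemma~\ref{lem:word}, an initial run of children of $v$ has discrepancy at most $2+3$ in absolute value, and any run of consecutive children has at most $2+6$.

Every dyadic interval is a run of consecutive children of some node, so $S_s$ is $8$-regular. Every prefix $[0,t)$ is a disjoint union of at most $h$ initial runs, and every interval is a difference of two prefixes. Hence $\dev(S_s)\le10h$.
\end{proof}

A set and its complement have the same deviation, so this proves Theorem~\ref{thm:two}.

We turn to splits. Since $|X_v|=M(v)$, Equation~\eqref{eq:quota} gives, for the bin $i$ at node $v$,
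\begin{equation}
\label{eq:qdisc}
q_i(I)-\frac{x(i)|I|}{m}
=\disc(X_v,I)-\sum_{w\text{ a child of }v}\disc(X_w,I).
\end{equation}
For dyadic $I$ this is at most $3C$ in absolute value. The quotas also telescope:
\begin{equation}
\label{eq:telescope}
\sum_{i\in U(v)}q_i(I)=|X_v\cap I|\ge0.
\end{equation}

\begin{lemma}
\label{lem:feasible}
If $I$ is a block of bin $i$, then $x(i)|I|/m<2K$ and $0\le q_i(I)\le3K$. Every ball finds a free slot in its block. In an open split with root bin $r$, a ball with block $I$ finds more than $q_r(I)$ free slots there. Every bin $i$ receives exactly $x(i)$ slots.
\end{lemma}

\begin{proof}
By~\eqref{eq:class}, $x(i)|I|/m<2K$, so $q_i(I)\le2K+3C\le3K$. If $|I|=m$, then $q_i(I)=x(i)\ge0$. Otherwise $x(i)|I|/m>K/2\ge3C$, and again $q_i(I)\ge0$.

Suppose all placements have succeeded until bin $i$ starts on its block $I$. The interval $I$ is a union of blocks of each earlier bin $k$. So $q_k(I)\ge0$, and bin $k$ has taken exactly $q_k(I)$ slots of $I$ unless it was skipped. By~\eqref{eq:telescope} at the root, the number of free slots in $I$ is
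\[
q_i(I)+\sum_{k\text{ ranked after }i}q_k(I),
\]
plus $q_r(I)$ in an open split. Descendants rank after their ancestors, so the bins ranked after $i$ form a disjoint union of sets $U(v)$. By~\eqref{eq:telescope}, the displayed sum over $k$ is nonnegative. This proves both claims about free slots.

The quotas of bin $i$ over its blocks sum to $x(i)$. The root bin of an open split receives the remaining $|R|-\sum_{i\ne r}x(i)=x(r)$ slots.
\end{proof}

\begin{lemma}
\label{lem:splitdev}
For every seed, the root bin of an open split receives a $4NK$-regular set of deviation at most $\dev(R)+20h+O(NK)$. In every other case, a bin receives a $3K$-regular set of deviation at most $\dev(R)+30h+6K$.
\end{lemma}

\begin{proof}
Consider first a bin $i$ whose balls are placed individually. If an interval $I$ is a union of its blocks, then $|R_i\cap I|=q_i(I)$, so $\disc(R_i,I)$ is given by~\eqref{eq:qdisc}. If $I$ lies within one block, then $|\disc(R_i,I)|\le3K$ by Lemma~\ref{lem:feasible}. A dyadic interval is of one of these two kinds. A general interval consists of at most one interval of the first kind and two of the second. The bounds for $R_i$ now follow from Lemma~\ref{lem:sets}.

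For the root bin $r$ of an open split, Equation~\eqref{eq:telescope} gives
\begin{equation}
\label{eq:root}
|R_r\cap I|-q_r(I)=\sum_{i\ne r}\bigl(q_i(I)-|R_i\cap I|\bigr),
\end{equation}
where the sum is over nonempty bins. For dyadic $I$, each term is at most $3C+3K$ in absolute value. Thus $|\disc(R_r,I)|\le N(3C+3K)\le4NK$.

For general intervals we use the following estimate. If $X$ is $8$-regular and has share $y$ in an interval $J$, then
\begin{equation}
\label{eq:short}
|\disc(X,J)|=O(\log(2+y)).
\end{equation}
To see this for nonempty $X$, divide the slots into equal dyadic cells in which $X$ has share in $[1,2)$. The whole cells in $J$ form $O(\log(2+y))$ dyadic intervals. At most two partial cells remain, and each contains at most $10$ elements of $X$.

Now let bin $i\ne r$ occupy a node $v$ of height $j$. Its term in~\eqref{eq:root} comes from at most two end pieces of $I$, each within a block of $i$. The set $U(v)$ has at most $2^j$ bins, and by~\eqref{eq:class} each has fewer than $4x(i)$ balls. So $X_v$ and the sets at its children have share at most $2^{j+3}K$ in each piece. These sets are $8$-regular. By~\eqref{eq:qdisc}, \eqref{eq:short} and the first paragraph, the term is $O(j+K)$.

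The heights of all nodes of the bin tree sum to $O(N)$. Hence~\eqref{eq:root} is $O(NK)$, and~\eqref{eq:qdisc} for bin $r$ completes the proof.
\end{proof}

\section{Churn bounds}
\label{sec:churn}

We compare two runs of a split on fixed inputs $(R,x)$ and $(R',x')$. The runs have the same parameters and seed, and are both open or both closed. Primes refer to the second run. Becoming empty or nonempty counts as a change of class.

\begin{lemma}
\label{lem:class}
For every bin $i$,
\[
(x(i)+x'(i))\Pr[i\text{ changes class}]\le5\,|x(i)-x'(i)|.
\]
\end{lemma}

\begin{proof}
Let $y\le y'$ be the two ball counts. If $y'\ge2y$, then $y+y'\le3(y'-y)$. Otherwise $y+y'\le3y$, and the probability is at most $\log(y'/y)\le\frac32(y'-y)/y$.
\end{proof}

Call a bin \emph{disturbed} if its class or its node differs between the runs, and let
\[
Z=\sum_{i\text{ disturbed}}\bigl(x(i)+x'(i)\bigr).
\]

\begin{lemma}
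\label{lem:tree}
$\E\bigl[Z+\sum_v|M(v)-M'(v)|\bigr]=O(\log N)\,\|x-x'\|$.
\end{lemma}

\begin{proof}
Fix $u$ and first consider emptying one bin $i$. We claim that at each depth at most one set $U(v)$ changes, and that it loses one bin, which is $i$ or ranks after $i$.

The claim holds at the root. Suppose $U(v)$ loses bin $k$. If $k$ did not occupy $v$, the set passed to the children loses $k$. If $k$ did occupy $v$, that set loses the new occupant, if there is one, and the new occupant ranks after $k$. In either case at most one child is affected, which proves the claim.

By~\eqref{eq:class}, each lost bin has fewer than four times as many balls as $i$ had. A bin can change its node only if it is lost from some $U(v)$. So the total change in $M$, and the number of balls in bins that change node, are both $O(\log N)$ times the size of bin $i$. The same holds in reverse for filling an empty bin.

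Now change $x$ into $x'$ one coordinate at a time. If bin $i$ keeps its class, no bin changes node, and the total change in $M$ is $O(\log N)|x(i)-x'(i)|$. If it changes class, empty it and then refill it. A disturbed bin that keeps its class changes node during one of these operations, and its two sizes are within a factor of $4$ of each other. Therefore
\[
Z+\sum_v|M(v)-M'(v)|
\le O(\log N)\Bigl(\|x-x'\|+\sum_{i\text{ changes class}}\bigl(x(i)+x'(i)\bigr)\Bigr).
\]
Take expectations and apply Lemma~\ref{lem:class}.
\end{proof}

\begin{lemma}
\label{lem:splitchurn}
We have
\[
\E\sum_i|R_i\sd R_i'|=O(\chi)\,\bigl(|R\sd R'|+B\log N\,\|x-x'\|\bigr).
\]
Here $\chi=\log^2(NC)$ for an open split. For a closed split in which the positive entries of $x$ are within a factor $\rho$ of each other, $\chi=\log(2\rho)\log(NC)$.
\end{lemma}

\begin{proof}
Call a ball \emph{shared} if a ball with its name is placed in both runs, and \emph{unshared} if one is placed in only one run. Let
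\[
\Gamma=|R\sd R'|+Z+(\text{number of unshared balls}).
\]
This quantity depends on the seed only through $u$. Disturbed bins have at most $Z$ unshared balls. An undisturbed bin $i$ at node $v$ has the same blocks in both runs, and its number of unshared balls is at most
\[
\sum_{\text{blocks }I}|q_i(I)-q_i'(I)|
\le|X_v\sd X_v'|+\sum_{w\text{ a child of }v}|X_w\sd X_w'|.
\]
Each node appears in at most two of these bounds. Away from the root, $|X_v\sd X_v'|\le Q|M(v)-M'(v)|$ by Lemma~\ref{lem:sets}. Lemma~\ref{lem:tree} then gives
\begin{equation}
\label{eq:gamma}
\E\,\Gamma=O\bigl(|R\sd R'|+B\log N\,\|x-x'\|\bigr).
\end{equation}

Fix $u$. Both runs process balls by decreasing $\kappa$ and then by increasing $(i,I,a)$, so we can execute them together. Let $F$ and $F'$ be their current sets of free slots. An unshared ball increases $|F\sd F'|$ by at most one.

For a shared ball with block $I$, consider the first slot of $(F\cup F')\cap I$ in its ordering. If this slot is in $F\cap F'$, both runs take it. Otherwise one run takes it, which decreases $|F\sd F'|$ by one, and the other run's choice increases it by at most one. Thus a shared ball never increases $|(F\sd F')\cap I|$, and $|F\sd F'|\le\Gamma$ throughout. Given all earlier placements, the ball takes different slots in the two runs with probability at most
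\begin{equation}
\label{eq:differ}
\frac{|(F\sd F')\cap I|}{|F\cap I|}.
\end{equation}

Fix a class $\kappa$ and condition on the placements of higher classes. For a block $I$ of this class, let $\Gamma_I$ be the current value of $|(F\sd F')\cap I|$ plus the number of unshared balls of class $\kappa$ with block $I$. Then $\sum_I\Gamma_I\le\Gamma$, and the numerator of~\eqref{eq:differ} stays at most $\Gamma_I$ throughout the class.

The first run places at most $3KN$ balls of this class in $I$, and their denominators in~\eqref{eq:differ} are distinct positive integers. So the expected number of shared balls of class $\kappa$ that take different slots is at most
\begin{equation}
\label{eq:harmonic}
\Gamma\,(1+\ln(3KN)).
\end{equation}
In a closed split, at most $2+\log\rho$ classes occur in the first run. Summing over them gives $O(\chi\Gamma)$.

In an open split, we have a better bound for low classes. Let the root bin $r$ of the first run have class $\kappa+j$. Suppose $j\ge1$ and $2^\kappa>K$. By~\eqref{eq:class} and~\eqref{eq:qdisc}, every block $I$ of class $\kappa$ has
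\[
q_r(I)\ge 2^jK/2-3C\ge2^jK/4.
\]
By Lemma~\ref{lem:feasible}, all denominators exceed this value, so the class contributes at most $12N2^{-j}\Gamma$. These bounds sum to $O(\Gamma)$ over $j>\log N$. Only $O(\log(NC))$ classes have $j\le\log N$ or $2^\kappa\le K$, and for them we use~\eqref{eq:harmonic}. The total is again $O(\chi\Gamma)$.

Finally, an unshared ball contributes at most one to $\sum_i|R_i\sd R_i'|$, and a shared ball that takes different slots contributes at most two. It remains to account for the root bins of an open split. If the two runs have the same root bin, its sets are the final $F$ and $F'$, which differ in at most $\Gamma$ slots. If they have different root bins, both are disturbed and together contribute at most $Z$. Averaging over $u$ and using~\eqref{eq:gamma} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Note that $h\le2\log_B m$. If $n\le h+1$, Lemma~\ref{lem:splitdev} gives deviation $O(h+n)=O(h)$, and Lemma~\ref{lem:splitchurn} gives churn $O(B\log^3 n)$.

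Suppose $n>h+1$. The open split has $K=64$. By Lemma~\ref{lem:splitdev}, each band $j$ receives a $256(h+1)$-regular set $R_j$ of deviation $O(h)$. This is a valid input to its closed split, which has $K=O(h)$. A second application of Lemma~\ref{lem:splitdev} shows that every path has deviation $O(h)$, for every seed.

Now fix profiles $b$ and $b'$. Let $x_j$ and $x_j'$ be their restrictions to band $j$. A path changes band only if it changes class, so Lemma~\ref{lem:class} gives
\[
\E\sum_j\|x_j-x_j'\|\le6\,\|b-b'\|.
\]
The number of balls in band $j$ changes by at most $\|x_j-x_j'\|$. Condition on the bands and apply Lemma~\ref{lem:splitchurn} to the open split, which has $N<n$. After averaging over the bands, we obtain
\[
\E\sum_j|R_j\sd R_j'|=O(B\log^3 n)\,\|b-b'\|.
\]
By~\eqref{eq:class}, the positive entries of $x_j$ are within a factor $2B$ of each other. Since $h<n$, each closed split has $\chi=O(\log B\log n)$. Its seed is independent of its inputs. By Lemma~\ref{lem:splitchurn}, the expected number of slots that change path is at most
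\[
O(\log B\log n)\;\E\sum_j\bigl(|R_j\sd R_j'|+B\log n\,\|x_j-x_j'\|\bigr),
\]
which is $O(B\log B\log^4 n)\,\|b-b'\|$.
\end{proof}

\section{Lower bounds on spray deviation}
\label{sec:lower}

We use Schmidt's oscillation method~\cite{Sch}; see also~\cite{TW}. The first lemma is the standard inequality behind that method. To handle rewrites, we compare two short periods during which the number of slots a path holds in some window is constant. Arbitrary rewriting between the periods can change this number only by an integer, so it cannot cancel a change in the share of about one half.

For a function $f$ on a finite set $J$, write $\osc_J f=\max_J f-\min_J f$.

\begin{lemma}
\label{lem:osc}
Let $f,g$ be real functions on a finite set $I$, and let $J,J'\subseteq I$ be nonempty. The inequality
\[
\osc_I f+\osc_I g\ge\tfrac12\bigl(\osc_J f+\osc_J g+\osc_{J'}f+\osc_{J'}g\bigr)+\delta
\]
always holds with $\delta=0$. It also holds with $\delta=\min_J(f-g)-\max_{J'}(f-g)$.
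\end{lemma}

\begin{proof}
The first claim is immediate. Put $a=\min_J(f-g)$ and $a'=\max_{J'}(f-g)$. Since $f\ge g+a$ on $J$, the quantity $\max_J f-\min_J g$ is at least both $\osc_J f+a$ and $\osc_J g+a$. Similarly, $\max_{J'}g-\min_{J'}f$ is at least both $\osc_{J'}f-a'$ and $\osc_{J'}g-a'$. The two quantities sum to at most $\osc_I f+\osc_I g$.
\end{proof}

\begin{lemma}
\label{lem:lower}
Let $Y_0,\ldots,Y_m$ be sets of slots with $|Y_s|=s$, $\dev(Y_s)\le D$, and $\sum_{s<m}|Y_s\sd Y_{s+1}|\le Lm$. Then
\[
D\ge\frac{\log m}{64\log(8L)}.
\]
\end{lemma}

\begin{proof}
Necessarily $L\ge1$. Let $G$ be the power of two with $4L\le G<8L$. For each slot $t$, put
\[
f_t(s)=\disc(Y_s,[0,t)),
\]
and read the subscript $t$ modulo $m$. For $G^k\le m$, divide the values $s\in\{0,\ldots,m-1\}$ into consecutive \emph{$k$-epochs} of length $G^k$. Let $H_k$ be the average of $\osc_J f_t$ over all slots $t$ and all $k$-epochs $J$. Then $H_0=0$ and $H_k\le2D$. We show that
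\begin{equation}
\label{eq:gain}
H_{k+1}\ge H_k+\tfrac1{16}
\qquad\text{whenever }G^{k+1}\le m.
\end{equation}

Let $w=m/G^{k+1}$, and let $V_t$ be the cyclic window $[t,t+w)$. Then
\[
g_t(s):=f_{t+w}(s)-f_t(s)=|Y_s\cap V_t|-\frac{s}{G^{k+1}}.
\]
For a $k$-epoch $J$, call $(t,J)$ \emph{quiet} if $|Y_s\cap V_t|$ is constant for $s\in J$. A single insertion or deletion spoils at most $w$ of the $m^2/G^k$ pairs $(t,J)$. The fraction of pairs that are not quiet is therefore at most
\[
\frac{Lm\cdot w}{m^2/G^k}=\frac LG\le\frac14.
\]

Within each $(k+1)$-epoch $I$, match every $k$-epoch $J$ in the first half with $J'=J+G^{k+1}/2$. For at least half of the triples $(t,J,J')$, both $(t,J)$ and $(t,J')$ are quiet. For such a triple there is one integer $z$ such that, for all $s\in J$ and $s'\in J'$,
\[
g_t(s)-g_t(s')=z+\frac{s'-s}{G^{k+1}}\in\bigl[z+\tfrac14,\,z+\tfrac34\bigr].
\]
Here we used $G\ge4$. These differences are either all at least $1/4$ or all at most $-1/4$.

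Lemma~\ref{lem:osc} thus applies to $f_{t+w}$ and $f_t$ with $\delta\ge1/4$, after exchanging $J$ and $J'$ if necessary. For the other triples it applies with $\delta=0$. Averaging over all triples gives $2H_{k+1}\ge2H_k+1/8$, which is~\eqref{eq:gain}.

It follows that $D\ge\lfloor\log_G m\rfloor/32$. If $m\ge G$, this is at least $(\log_G m)/64$, as required. If $m<G$, the lemma follows from $D\ge\dev(Y_1)=1-1/m\ge1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (a), start with all balls on path $1$ and move them to path $0$ one at a time. The expected number of rewrites is at most $Lm$, so some seed makes at most $Lm$ rewrites. Apply Lemma~\ref{lem:lower} to the sets of slots held by path $0$ under this seed. The lemma makes no assumption about how these sets are chosen.

For (b) with $L<3$, use the bit-reversal table~\cite{vdC,LB}, which has churn $1$ and deviation $O(\log m)$. For $L\ge3$, apply Theorem~\ref{thm:two} with $B$ the largest power of two not exceeding $L-1$.

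For (c), the churn in Theorem~\ref{thm:many} is at most $c_1B^2\log^4 n$ for an absolute constant $c_1\ge1$. Let $B$ be the largest power of two for which this is at most $L$. If $c$ is large enough, then $L\ge c\log^5 n$ implies $L/(c_1\log^4 n)\ge4L^{1/5}$. Hence
\[
\max\{2,L^{1/10}\}\le B\le L\le m,
\]
and the deviation is $O(\log_B m)=O(\log m/\log 2L)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BKSS} M.~A. Bender, W.~Kuszmaul, E.~Shi and R.~Silver. History-independent load balancing. arXiv:2602.11953, 2026.

\bibitem{BKPTW} A.~Berger, W.~Kuszmaul, A.~Polak, J.~Tidor and N.~Wein. Memoryless worker-task assignment with polylogarithmic switching cost. \emph{ICALP}, 2022. arXiv:2008.10709.

\bibitem{vdC} J.~G. van der Corput. Verteilungsfunktionen I. \emph{Proc. Akad. Wetensch. Amsterdam} 38, 1935.

\bibitem{Fau} H.~Faure. Discr\'epances de suites associ\'ees \`a un syst\`eme de num\'eration (en dimension un). \emph{Bull. Soc. Math. France} 109, 1981.

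\bibitem{GGKKS} A.~Gupta, V.~Gurunathan, R.~Krishnaswamy, A.~Kumar and S.~Singla. Online discrepancy with recourse for vectors and graphs. \emph{SODA}, 2022. arXiv:2111.06308.

\bibitem{Kar} D.~Karger, E.~Lehman, T.~Leighton, R.~Panigrahy, M.~Levine and D.~Lewin. Consistent hashing and random trees. \emph{STOC}, 1997.

\bibitem{KT} J.~Kleinberg and \'E.~Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. \emph{J. ACM} 49, 2002.

\bibitem{LLYZ} T.~Li, J.~Liang, H.~Yu and R.~Zhou. Tight cell-probe lower bounds for dynamic succinct dictionaries. \emph{FOCS}, 2023. arXiv:2306.02253.

\bibitem{LB} M.~Luby and J.~Byers. Whack-a-Mole: deterministic packet spraying across multiple network paths. arXiv preprint, September 2025.

\bibitem{McC} E.~M. McCreight. Priority search trees. \emph{SIAM J. Comput.} 14, 1985.

\bibitem{MTZ} V.~Mirrokni, M.~Thorup and M.~Zadimoghaddam. Consistent hashing with bounded loads. \emph{SODA}, 2018.

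\bibitem{Sch} W.~M. Schmidt. Irregularities of distribution VII. \emph{Acta Arith.} 21, 1972.

\bibitem{ST} N.~Shavit and D.~Touitou. Elimination trees and the construction of pools and stacks. \emph{Theory Comput. Syst.} 30, 1997.

\bibitem{SV} G.~Smirnov and R.~Vershynin. Improving discrepancy by moving a few points. arXiv:2503.04100, 2025.

\bibitem{Tij} R.~Tijdeman. The chairman assignment problem. \emph{Discrete Math.} 32, 1980.

\bibitem{TW} R.~Tijdeman and G.~Wagner. A sequence has almost nowhere small discrepancy. \emph{Monatsh. Math.} 90, 1980.

\end{thebibliography}

\end{document}
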